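# A Sharp Logarithmic Limit on Improving the Optimal Activation Functions of the Random Features Regression Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Bento identified the Activation Functions (AFs) that are optimal for the ridge-trained Random Features Regression (RFR) model. We determine how far their optimum can be improved by any procedure that sees the inputs only through the first-layer preactivations. This class includes neuron-dependent and learnt AFs, and second layers trained with any loss or penalty. The smallest asymptotic test error is an explicit integral. It is attained by a linear AF with an average of ridge fits, and it is strictly below the error of the best AF with the best ridge penalty. As the signal-to-noise ratio $\rho$ grows, the largest possible improvement in excess error, over all widths and sample sizes, is a factor $(\frac{\sqrt3}{2\pi}+o(1))\log\rho$. We also find the exact trade-off between test error and sensitivity.

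## 1 Introduction

The RFR model is a two-layer network whose first layer is random and frozen. When width, sample size and dimension grow proportionally, its test error has an exact limit (Mei & Montanari, 2022). Wang & Bento (2023) used this limit to find the AFs that minimize a combination of test error and sensitivity. Their optimum is over one AF, fixed in advance, with a second layer trained by ridge regression.

Each of these restrictions can be lifted. Neurons can have different AFs (Adlam et al., 2022), the AF can be fitted to data (Unser, 2019; Demir & Doğan, 2023), and the loss, penalty and optimizer can be changed. To our knowledge, it was not known how much all such changes can gain together. Appendix A reviews the closest work.

We answer this question exactly, using only the fact that all these methods see the inputs through the preactivations. Our conclusions are as follows.

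1. No such method beats an explicit test error $\mathcal E^\star$. The bound needs no regularity of the AFs and no Gaussian equivalence.
2. A linear AF attains $\mathcal E^\star$ once ridge fits are averaged over the penalty. Optimal predictors remain linear when sensitivity is penalized.
3. The best AF with the best single penalty misses $\mathcal E^\star$ at all finite width and sample ratios.
4. In the worst case it misses by a factor $(\frac{\sqrt3}{2\pi}+o(1))\log\rho$. This happens when width, sample size and dimension coincide.

### 1.1 Problem set up

The inputs $x_1,\dots,x_n$, the test input $x$ and the weights $\theta_1,\dots,\theta_N$ are independent and uniform on $\mathbb S^{d-1}(\sqrt d)$. The $x_j$ and $\theta_i$ are the rows of $X$ and $\Theta$. We let $N/d\to\psi_1$ and $n/d\to\psi_2$, with both limits in $(0,\infty)$. The labels are
$$y_j=f_d(x_j)+\epsilon_j,\qquad f_d(x)=\langle\beta,x\rangle+f_d^{\rm NL}(x).$$

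The vector $\beta$ is deterministic, and we choose units so that $\|\beta\|=1$. The function $f_d^{\rm NL}$ is an independent centered Gaussian process. Its covariance $\Sigma_d(\langle x,x'\rangle/d)$ is continuous, has no component of degree $0$ or $1$, and satisfies $\Sigma_d(1)=F_\star^2$. The noise is i.i.d. $\mathcal N(0,\tau^2)$ with $\tau>0$. This is the setting of Wang and Bento, with Gaussian noise and no intercept. We write
$$\kappa=F_\star^2+\tau^2=1/\rho .$$

The preactivations are $P=X\Theta^\top/\sqrt d$ on the training set and $p=\Theta x/\sqrt d$ at the test input. The RFR model is
$$f(x)=\langle a,\sigma(p)\rangle,\qquad a=\arg\min_{a'}\ \tfrac1n\|y-\sigma(P)a'\|^2+\tfrac{N\lambda}{d}\|a'\|^2 .\tag{1}$$

We call a predictor **admissible** if $f(x)=\Phi(P,y,p)$ for a measurable function $\Phi$, which may depend on $d$, $\beta$, $\Sigma_d$ and $\tau$. Examples are (1) with per-neuron or learnt AFs, early stopping, cross-validation, and any deep network trained on top of the preactivations. Methods that read $X$ or $\Theta$ separately are not admissible.

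The test error, sensitivity and objective are
$$\mathcal E=\mathbb E_x(f(x)-f_d(x))^2,\qquad \mathcal S=\|\mathbb E_x[xf(x)]\|^2,\qquad L=(1-\alpha)\mathcal E+\alpha\mathcal S,$$
with $\alpha\in[0,1)$. Up to a factor $(1-1/d)^2$, $\mathcal S$ is Wang and Bento's $\|\mathbb E\nabla f\|^2$ with the gradient taken along the sphere.

**Our question:** *by how much can an admissible predictor beat the best instance of (1)?*

## 2 Background on the asymptotic properties of the RFR model

### 2.1 Asymptotic test error

For $g\sim\mathcal N(0,1)$ let $\mu_0=\mathbb E\sigma(g)$, $\mu_1=\mathbb E g\sigma(g)$ and $\mu_\star^2=\mathbb E\sigma(g)^2-\mu_0^2-\mu_1^2$. We state the known limit after a change of variables, which is given in Appendix B.

**Theorem 1** (Mei & Montanari, 2022, Theorem 2). *Let $\sigma$ be weakly differentiable, with $\sigma,\sigma'$ of at most exponential growth and $\mu_0,\mu_1,\mu_\star\ne0$. Let $\lambda>0$. For the model (1), $\mathcal E+\tau^2$ converges in probability to*
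$$T(\gamma,v)=\psi_2\,\frac{\psi_1(1-\gamma)^2+\gamma(1-\gamma)v+\kappa(\psi_1-\gamma^2)}{(\psi_1-\gamma^2)(\psi_2-\gamma^2)-(\gamma(1-\gamma)+v)^2}.\tag{2}$$
*Here $(\gamma,v)$ is the unique point with $0<\gamma<1$, $v>0$ and $\gamma+v<\min\{\psi_1,\psi_2\}$ such that*
$$\frac{\mu_1^2}{\mu_\star^2}=\frac{\gamma}{(1-\gamma)v},\qquad \frac{\psi_1\psi_2\lambda}{\mu_\star^2}=\frac{(\psi_1-\gamma-v)(\psi_2-\gamma-v)}{v}.$$

Let $\mathcal E_{\rm AF}$ be the infimum of the limiting test error over both $\sigma$ and $\lambda$. Ridgeless training and linear AFs are limiting cases, so no optimum of Wang and Bento has a smaller test error.

### 2.2 Asymptotic spectrum of the preactivations

Let $m_1\le m_2\le m_3$ be the numbers $1,\psi_1,\psi_2$ in increasing order, let $\bar m$ be their mean, and put
$$q(t)=(t-1)(t-\psi_1)(t-\psi_2)/t .$$
The function $q$ increases from $0$ to $\infty$ on $[m_3,\infty)$. We write $q^{-1}$ for its inverse there.

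**Theorem 2** (Silverstein, 1995; Müller, 2002). *If $X$ and $\Theta$ have i.i.d. standard Gaussian entries, the empirical spectral law of $PP^\top/d$ converges almost surely to a compactly supported law $\nu$. The function $\gamma(z)=\psi_2\int\frac{s}{s-z}\,\nu(ds)$ satisfies $q(\gamma(z))=z$ for $z\notin[0,\infty)$.*

## 3 Main results

Section 3.1 finds the best admissible predictor, and Section 3.2 compares it with the best AF. Complete proofs are in Appendix C.

### 3.1 The optimal admissible predictor

For $r>m_3$ define
$$b(r)=\sqrt{\Big(\frac{\psi_1\psi_2}{r}-\frac{(3\bar m-r)^2}{4}\Big)_+},\qquad w(r)=\frac{b(r)\,q'(r)}{\pi\psi_2\,q(r)} .$$
Define $T^\star$ and $\mathcal E^\star=T^\star-\tau^2$ by
$$\frac1{T^\star}=\frac{1-m_1/\psi_2}{1-m_1+\kappa}+\int_{m_3}^\infty\frac{w(r)\,dr}{r-\psi_1+\kappa}.\tag{3}$$
Finally, let $f_\lambda(x)=p^\top P^\top(PP^\top+d\lambda I)^{-1}y$. This is (1) with $\sigma(t)=t$ and a rescaled penalty.

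**Theorem 3.**

*(i) Every sequence of admissible predictors satisfies $\liminf\mathbb E\,\mathcal E\ge\mathcal E^\star$.*

*(ii) For each $\delta>0$, some finite convex combination $\sum_l c_lf_{\lambda_l}$ satisfies $\lim\mathbb E\,\mathcal E\le\mathcal E^\star+\delta$. Its weights and penalties depend only on $\psi_1,\psi_2,\rho,\delta$.*

**Theorem 4.** *The smallest value of $\liminf\mathbb E L$ over admissible sequences is*
$$L^\star=(1-\alpha)^2\mathcal E^\star+\alpha(1-\alpha)(1+F_\star^2).$$
*If $\mathbb EL\to L^\star$, then the part of $f$ orthogonal to the linear functions of $x$ tends to zero in mean square.*

**Remark 1.** The value $L^\star$ is also the exact optimum of (1) when $\sigma$ may be fitted to $(P,y)$ without restriction. Given a target predictor $\langle a^\star,p\rangle$, set $\sigma(P_{ji})=y_ja_i^\star$ and $\sigma(t)=ct$ elsewhere. Then (1) returns a positive multiple of $a^\star$, and $c$ can cancel that multiple. This AF is degenerate, and Theorem 3(ii) is the practical construction.

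*Proofs' main ideas.* Let $G=XX^\top/d$. We show that, given the preactivations, the label vector is nearly Gaussian with covariance $\mathbb E[G\mid P]+\kappa I$. The reason is that the signal $X\beta$ behaves like one more column of $P$, and one more column barely changes the conditional mean of $G$. That conditional mean is a function of $PP^\top$, given by the largest root of a cubic. A Cramér–Rao argument then gives (3). The optimal spectral filter is a Stieltjes function, and hence a mixture of ridge filters.

### 3.2 The gap to the optimal activation function

Write $T(\gamma)=T(\gamma,0)$ and $T_{\rm AF}=\mathcal E_{\rm AF}+\tau^2$.

**Lemma 5.** *We have $T_{\rm AF}=\inf_{0<\gamma<m_1}T(\gamma)$. Moreover, $\mathcal E^\star<\mathcal E_{\rm AF}$ for all $\psi_1,\psi_2,\rho\in(0,\infty)$.*

Both errors contain the irreducible term $F_\star^2$, so we compare the excess errors
$$\varepsilon_{\rm AF}=\mathcal E_{\rm AF}-F_\star^2=T_{\rm AF}-\kappa,\qquad \varepsilon^\star=\mathcal E^\star-F_\star^2=T^\star-\kappa .$$
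They depend only on $\psi_1,\psi_2,\rho$, and they equal the test errors when the target is linear.

**Theorem 6.** *As $\rho\to\infty$,*
$$\sup_{\psi_1,\psi_2>0}\ \frac{\varepsilon_{\rm AF}}{\varepsilon^\star}=\Big(\frac{\sqrt3}{2\pi}+o(1)\Big)\log\rho .$$
*This rate is attained at $\psi_1=\psi_2=1$, where $\varepsilon_{\rm AF}\to\frac13$ and $\varepsilon^\star\sim\frac{2\pi}{3\sqrt3\,\log\rho}$.*

*Proof's main ideas.* Away from $(1,1)$, an explicit choice of penalty keeps the ratio bounded. Near $(1,1)$, the density $w$ is at most about $3\sqrt3/(2\pi)$, apart from a peak near $r=m_3$. The bounded part produces the logarithm. The peak contributes $O(1/T_{\rm AF})$ to (3), so a single ridge fit already captures it.

### 3.3 Important observations

**Observation 1: the gain is visible at moderate noise.** For $\psi_1=\psi_2=1$ and $\kappa<1$, substituting $r=4/(1+t^2)$ in (3) gives
$$\frac1{T^\star}=\frac{(3-2\kappa)\sqrt{3+\kappa}}{\pi(1-\kappa)^{3/2}}\operatorname{artanh}\sqrt{\frac{3-3\kappa}{3+\kappa}}-\frac{\sqrt3}{\pi(1-\kappa)}-\frac23 .$$

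| $\rho$ | $10$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| best AF and penalty, $\varepsilon_{\rm AF}$ | 0.536 | 0.406 | 0.341 | 0.334 |
| best admissible predictor, $\varepsilon^\star$ | 0.451 | 0.273 | 0.137 | 0.090 |

**Observation 2: the gap in test error closes in two limits.** As $\psi_1\to\infty$ or $\psi_2\to\infty$, we have $\varepsilon_{\rm AF}-\varepsilon^\star\to0$, by (2) and (9)–(11) below. So for $\alpha=0$, optimal AFs cannot be improved in the overparameterized and large sample regimes. For $\alpha>0$ they can. In the large sample regime with $\psi_1=1$, $F_\star=0$ and $\alpha=1/4$, Wang and Bento's optimal objective is $1/4$, while $L^\star\to3/16$.

**Observation 3: admissibility cannot be dropped.** If $N\ge d$, a method that reads $\Theta$ can recover the inputs and run ridge regression on them. At $\psi_1=\psi_2=1$ its excess error is of order $\rho^{-1/2}$. There are therefore three scales: a constant for (1), $1/\log\rho$ for admissible predictors, and $\rho^{-1/2}$ with access to the weights.

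## 4 Conclusion and future work

We found the exact limit of AF design and second-layer training from the preactivations of a random first layer. At high signal-to-noise ratio, optimal AFs with tuned ridge are within a sharp logarithmic factor of this limit. The remaining gain comes from changing the training rule, and it needs no nonlinearity.

Our lower bound uses isotropic inputs and Gaussian label noise. With other noise laws, a matched loss may gain more. It would also be interesting to know whether the logarithm persists when $n$ and $N$ grow like a higher power of $d$.

## A More on related work

Adlam et al. (2022) show by example that a mixture of AFs can beat every single AF at a fixed penalty and normalization. Demir & Doğan (2023) tune the Gaussian moments of the AF numerically. Neither gives a lower bound over training rules.

Cui et al. (2023) argue, at a physics level of rigor, that tuned RFR reaches the Bayes error for raw inputs only at infinite width. Theorem 3 shows how much of that gap is forced by the preactivations. Oravkin & Rebeschini (2021) optimize over interpolators that are linear in the labels and use population quantities.

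Lecoiu et al. (2026), Lu et al. (2026) and Stark et al. (2026) optimize over spectral filters in linear regression. The last of these characterizes when ridge is the best filter, which is close in spirit to Lemma 5. Kelly et al. (2023) mix ridge solutions for portfolio choice. Our lower bound covers all measurable predictors, and we know of no earlier analogue of Theorem 6.

Several tools below are borrowed.

- Lemma 7(b) is a case of the Ledoit & Péché (2011) formula.
- The symmetry argument in Lemma 7(c) is standard (Bun et al., 2017). Lin & Pan (2024) prove finer overlap estimates under an edge regularity that fails at $\psi_1=\psi_2=1$, so we argue directly.
- Lemma 9(a) adapts an argument of Ledoux et al. (2015).
- Revealing a few extra columns is a form of the pinning argument of Montanari (2008).

## B Details regarding Theorem 1

Mei and Montanari's limit, reproduced in the appendix of Wang & Bento (2023), is $\mathscr E_1/\mathscr E_0+\kappa\,\mathscr E_2/\mathscr E_0+F_\star^2$. The $\mathscr E_i$ are polynomials in $\zeta^2=\mu_1^2/\mu_\star^2$ and $\chi=-b_1b_2$. Here $b_1,b_2>0$, and $(\mathrm ib_1,\mathrm ib_2)$ solves the fixed point equations of their Definition 1.

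Put $v=-\chi$ and $\gamma=v\zeta^2/(1+v\zeta^2)$. The fixed point equations become
$$\psi_i=\gamma+v+b_i\sqrt{\psi_1\psi_2\lambda/\mu_\star^2},\qquad i=1,2,$$
which gives the relations in Theorem 1. Expanding the polynomials gives
$$-(1-\gamma)^3\mathscr E_0=(\psi_1-\gamma^2)(\psi_2-\gamma^2)-(\gamma(1-\gamma)+v)^2,$$
$$-(1-\gamma)^3\mathscr E_1=\psi_2(1-\gamma)\big(\psi_1(1-\gamma)+\gamma v\big),\qquad -(1-\gamma)^3(\mathscr E_0+\mathscr E_2)=\psi_2(\psi_1-\gamma^2).$$
These three identities yield (2).

## C Proofs

### C.1 Intermediary results

In this subsection $\tilde X\in\mathbb R^{n\times d}$ and $\tilde\theta_1,\tilde\theta_2,\ldots\in\mathbb R^d$ are independent and standard Gaussian. For $k/d\to\psi_1$, put
$$G=\tilde X\tilde X^\top/d,\qquad u_i=\tilde X\tilde\theta_i/\sqrt d,\qquad U_k=[u_1,\dots,u_k],\qquad S=U_kU_k^\top/d .$$
Given $\tilde X$, the $u_i$ are i.i.d. $\mathcal N(0,G)$. The operator norms of $G$ and $S$ have bounded moments of every order. Define
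$$\xi(0)=1-m_1,\qquad \xi(s)=q^{-1}(s)-\psi_1\quad(s>0).$$
Let $\Xi=\min\{\xi,c\}(S)$, where the constant $c$ exceeds the supremum of $\xi$ on the support of $\nu$. Then $0\preceq\Xi\preceq cI$.

**Lemma 7.**

*(a) We have $\nu\{0\}=1-m_1/\psi_2$, and on $(0,\infty)$ the law $\nu$ is the image of $w(r)dr$ under $q$. Hence $1/T^\star=\int(\xi+\kappa)^{-1}d\nu$.*

*(b) Let $h$ be bounded on $[0,\infty)$ and continuous on $(0,\infty)$. Then $\frac1n\operatorname{tr}h(S)\to\int h\,d\nu$ and $\frac1n\operatorname{tr}Gh(S)\to\int h\xi\,d\nu$ in $L^2$.*

*(c) $\mathbb E\big\|\mathbb E[G\mid U_{k+1}]-\Xi\big\|_F^2=o(d)$.*

*Proof.* (a) As $\lambda$ decreases from $\infty$, $\gamma(-\lambda)$ increases from $0$ and never meets a zero of $q$. It therefore lies in $(0,m_1)$ and tends to $m_1$ as $\lambda\downarrow0$. This gives the atom.

The function $\gamma(z)$ is a continuous choice of root of the monic cubic $t(q(t)-z)$. It thus extends continuously from the upper half-plane to $s>0$, and $\nu$ has density $\operatorname{Im}\gamma(s)/(\pi\psi_2s)$ there.

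One root of the cubic is $r=q^{-1}(s)$, and it is simple. The set $\{s>0:\gamma(s)=q^{-1}(s)\}$ is therefore both open and closed. It is empty, because $\gamma(s)\to0$ as $s\to\infty$. The other two roots have sum $3\bar m-r$ and product $\psi_1\psi_2/r$, so $\operatorname{Im}\gamma(s)=b(r)$. This proves (a).

When $b(r)>0$, the cubic equals $(t-r)(t-\gamma)(t-\bar\gamma)$. Evaluating it at $t=m_i$ gives
$$|m_i-\gamma(s)|^2=\frac{m_i\,s}{r-m_i},\qquad\text{and in particular}\qquad\frac{\psi_1s}{|\psi_1-\gamma(s)|^2}=\xi(s).\tag{4}$$

(b) Fix a non-real $z$. Let $R=(S-z)^{-1}$, and let $R_i$ be the same resolvent with $u_i$ removed. Then
$$Ru_i=\frac{R_iu_i}{1+u_i^\top R_iu_i/d},$$
and the denominator has modulus at least $|\operatorname{Im}z|/|z|$. For $B=R_i$ or $B=\bar R_iGR_i$, the difference $(u_i^\top Bu_i-\operatorname{tr}GB)/d$ has variance $O(1/d)$. Replacing $R_i$ by $R$ changes $\operatorname{tr}(GB)/d$ by $O(1/d)$. With $e_d=\operatorname{tr}(GR)/d$, summing over $i$ gives, in probability,
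$$\tfrac1d\operatorname{tr}SR=\frac{\psi_1e_d}{1+e_d}+o(1),\qquad \tfrac1d\operatorname{tr}S\bar RGR=\frac{\psi_1}{|1+e_d|^2}\cdot\tfrac1d\operatorname{tr}G\bar RGR+o(1).\tag{5}$$

By the first relation, $e_d\to e=\gamma/(\psi_1-\gamma)$. So the $G$-weighted spectral law of $S$ converges to the measure with Stieltjes transform $e/\psi_2$. By (4), its density on $(0,\infty)$ is $\xi$ times that of $\nu$. Its atom at zero is
$$\lim_{\lambda\downarrow0}\lambda e(-\lambda)/\psi_2=(1-m_1)(\psi_2-m_1)/\psi_2=\xi(0)\,\nu\{0\}.$$
This proves (b) for continuous $h$.

Since $S$ has rank $\min\{n,k,d\}$, its fraction of zero eigenvalues tends to $\nu\{0\}$. Its fraction of eigenvalues in $(0,\delta)$ therefore tends to $\nu((0,\delta))$, which vanishes with $\delta$. This allows $h$ to be discontinuous at $0$.

(c) We claim that
$$\limsup\tfrac1n\mathbb E\|\mathbb E[G\mid U_k]\|_F^2\le\textstyle\int\xi^2d\nu.\tag{6}$$
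The claim applies equally to $k+1$. By (b), both $\frac1n\mathbb E\operatorname{tr}G\Xi$ and $\frac1n\mathbb E\|\Xi\|_F^2$ tend to $\int\xi^2d\nu$. So (c) follows from (6) by expanding the square.

The pair $(G,U_k)$ has the same law as $(OGO^\top,OU_kO')$ for all orthogonal $O,O'$. Hence $\mathbb E[G\mid U_k]$ is an equivariant function of $S$, and is scalar on each eigenspace of $S$. Write $G_{ll'}$ for the entries of $G$ in an eigenbasis of $S$, $s_l$ for the eigenvalues, and $\Pi_0$ for the projector onto $\ker S$. Jensen's inequality gives
$$\mathbb E\|\mathbb E[G\mid U_k]\|_F^2\le\mathbb E\frac{(\operatorname{tr}G\Pi_0)^2}{\operatorname{rank}\Pi_0}+\mathbb E\sum_{s_l>0}G_{ll}^2,$$
with $0/0=0$. By (b), the first term divided by $n$ tends to $\xi(0)^2\nu\{0\}$.

For the second term, let $\Gamma$ be any subsequential weak limit of the tight measures $\frac1n\mathbb E\sum_{l,l'}G_{ll'}^2\delta_{(s_l,s_{l'})}$. The second relation in (5) gives
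$$\int\frac{\Gamma(ds,ds')}{(s-z)(s'-\bar z)}=\frac{\psi_1}{|\psi_1-\gamma(z)|^2}\int\frac{s\,\xi(s)}{|s-z|^2}\,\nu(ds).$$
Put $z=t+\mathrm i\eta$, multiply by $\eta/\pi$, integrate $t$ over a compact interval $J\subset(0,\infty)$, and let $\eta\downarrow0$. By (4), the right side tends to $\int_J\xi^2d\nu$.

On the left, the integrated kernel is bounded by $1$, by Cauchy–Schwarz. It tends to $1$ if $s=s'$ is interior to $J$, to $\frac12$ if $s=s'$ is an endpoint, and to $0$ otherwise. Hence $\Gamma\{s=s'>0\}\le\int_{(0,\infty)}\xi^2d\nu$.

The set $\{s=s'\ge\delta\}$ is closed, so the same integral bounds $\limsup\frac1n\mathbb E\sum_{s_l\ge\delta}G_{ll}^2$. The eigenvalues in $(0,\delta)$ contribute $O(\nu((0,\delta)))$. Letting $\delta\downarrow0$ proves (6). ∎

The next lemma lets us pass from Gaussian to spherical vectors.

**Lemma 8.** *Let $K=O(d)$, and let $Z$ list the squared norms of the rows of $\tilde X$ and of $\tilde\theta_1,\dots,\tilde\theta_K$. Then the mutual information satisfies $I(Z;U_K)=O(d\log d)$.*

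*Proof.* Let $D=n+K$, and let $\tilde\Theta$ have rows $\tilde\theta_1,\dots,\tilde\theta_K$. Split the $d$ coordinates into two nearly equal halves, so that $\tilde X=[X',X'']$ and $\tilde\Theta=[\Theta',\Theta'']$. For large $d$, choose $D$ distinct index pairs $(i_l,j_l)$, with $i_l$ in the first half and $j_l$ in the second.

Condition on $W=(X'',\Theta')$, and put $V=(X',\Theta'')$. For matrices $A$ supported on the chosen pairs, define
$$\mathcal TA=(X''A^\top,\,-\Theta'A).$$
Translating $V$ by $\mathcal TA$ leaves $\tilde X\tilde\Theta^\top$ unchanged. So $U_K$ is a function of $W$ and of the component $V_\perp$ of $V$ orthogonal to the range of $\mathcal T$.

Write the $D$ rows of $\tilde X$ and $\tilde\Theta$ as $(z_a',z_a'')$. The Jacobian of $A\mapsto Z(V+\mathcal TA)$ at $A=0$ is
$$\mathcal J=\det\big(\pm2\,z_a'(i_l)\,z_a''(j_l)\big)_{a,l\le D}.$$
It is affine in each scalar Gaussian variable. Its mixed derivative in the $2D$ variables $z_l'(i_l),z_l''(j_l)$ equals $\pm2^D$. For a standard normal $g$ we have $\mathbb E\log|cg+c'|\ge\log|c|+\mathbb E\log|g|$. Applying this $2D$ times gives $\mathbb E\log|\mathcal J|\ge-O(D)$. In particular, $\mathcal T$ is almost surely injective.

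Given $(W,V_\perp)$, the remaining component of $V$ is a standard Gaussian in dimension $D$, and $Z$ is a quadratic function of it. This function has Jacobian at least $|\mathcal J|/\|W\|_F^D$ in modulus. By Bézout's theorem, each value has at most $2^D$ nondegenerate preimages. The change of variables formula for differential entropy $\mathsf h$ then gives
$$\mathsf h(Z\mid W,V_\perp)\ge\tfrac D2\log(2\pi\mathrm e)+\mathbb E\log|\mathcal J|-D\,\mathbb E\log\|W\|_F-D\log2\ge-O(d\log d).$$
Each entry of $Z$ has variance $2d$, so $\mathsf h(Z)\le O(d\log d)$. Therefore $I(Z;U_K)\le I(Z;W,V_\perp)=O(d\log d)$. ∎

**Lemma 9.** *Let $B\succeq0$ be fixed, let $u$ be a square-integrable random vector, and let $g$ be an independent standard Gaussian vector. For $t>0$ put $u^t=u+\sqrt t\,g$ and $\varsigma_t=\mathbb E[g\mid u^t]/\sqrt t$, and define*
$$D_t=\mathrm{KL}\big(u^t\,\|\,\mathcal N(0,B+tI)\big),\qquad I_t=\mathbb E\|\varsigma_t-(B+tI)^{-1}u^t\|^2 .$$

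*(a) Suppose the matrix $H=H(u)$ satisfies $\mathbb E[u\phi(u)]=\mathbb E[H\nabla\phi(u)]$ for all smooth bounded $\phi$ with bounded gradient. Then $D_t\le\mathbb E\|H-B\|_F^2/(4t^2)$.*

*(b) $I_t\le4W_2^2(u,\mathcal N(0,B))/t^2$, where $W_2$ is the quadratic Wasserstein distance.*

*Proof.* The vector $-\varsigma_t$ is the score of $u^t$. Convexity of KL gives $D_t\le W_2^2/(2t)$, so de Bruijn's identity reads $D_t=\frac12\int_t^\infty I_s\,ds$.

(a) Integration by parts in $g$ gives $\mathbb E[u\phi(u^t)]=\mathbb E[Hg\,\phi(u^t)]/\sqrt t$. Hence $u^t=\mathbb E[(H+tI)g\mid u^t]/\sqrt t$, and
$$(B+tI)^{-1}u^t-\varsigma_t=(B+tI)^{-1}\,\mathbb E[(H-B)g\mid u^t]/\sqrt t .$$
Thus $I_t\le t^{-3}\mathbb E\|H-B\|_F^2$. Integrating proves (a).

(b) For $s<t$, write $u^t=u^s+\sqrt{t-s}\,g'$. Then $\varsigma_t$ equals both $\mathbb E[\varsigma_s\mid u^t]$ and $\mathbb E[g'\mid u^t]/\sqrt{t-s}$. Therefore
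$$(B+tI)\varsigma_t-u^t=\mathbb E\big[(B+sI)\varsigma_s-u^s\mid u^t\big].$$
Since $\|(B+tI)^{-1}(B+sI)\|\le1$, it follows that $I_t\le I_s$. So $tI_t/4\le D_{t/2}\le W_2^2/t$. ∎

### C.2 Proof of Theorem 3

Treat the test point as sample $n+1$, with its own noisy label. In this subsection $X$, $\tilde X$, $P$ and $y$ have $n+1$ rows. An admissible prediction $\hat y$ is a function of $(P,y_1,\dots,y_n)$, and
$$\mathbb E\,\mathcal E+\tau^2=\mathbb E(y_{n+1}-\hat y)^2 .$$
By rotation invariance, the law of $(P,y)$ is the same for every unit vector $\beta$. Keeping $\Phi$ fixed, we may therefore take $\beta$ uniform on the unit sphere.

The values of $f_d^{\rm NL}$ on the sample can be written as $C^{1/2}g'$, where $C_{jl}=\Sigma_d(\langle x_j,x_l\rangle/d)$ and $g'$ is an independent standard Gaussian. The function $\Sigma_d$ is a nonnegative combination, of total weight $F_\star^2$, of Gegenbauer polynomials of degree at least $2$ normalized to equal $1$ at $1$. These polynomials are orthogonal. The mean square of each is the reciprocal of the dimension of its space of spherical harmonics, which is $O(d^{-2})$ uniformly in the degree. Hence
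$$\mathbb E\|C-F_\star^2I\|_F^2=O(1),\qquad \mathbb E\|C^{1/2}-F_\star I\|_F^2=O(1).\tag{7}$$

**Proof of (i).** *Step 1: side information.* Obtain $x_j$ and $\theta_i$ by normalizing the Gaussian vectors of C.1. Apply Lemma 8 with $K=N+\lceil\sqrt d\rceil$. By the chain rule, some deterministic $k\in[N,K)$ satisfies
$$I(Z;u_{k+1}\mid U_k)=O(\sqrt d\log d).$$
Take $\beta=\tilde\theta_{k+1}/\|\tilde\theta_{k+1}\|$ and $u=u_{k+1}$. Let $\mathcal F$ be the $\sigma$-algebra generated by $(Z,U_k)$. The spherical preactivation matrix $P$ is $\mathcal F$-measurable.

*Step 2: $u$ is nearly Gaussian given $\mathcal F$.* Conditionally on $U_k$, Gaussian integration by parts shows that $H=\mathbb E[G\mid U_{k+1}]$ satisfies the hypothesis of Lemma 9(a). With Lemma 7(c) we get, for each fixed $t>0$,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(u^t\mid U_k)\,\|\,\mathcal N(0,\Xi+tI)\big)=o(d).$$
Conditioning also on $Z$ increases this quantity by exactly $I(Z;u^t\mid U_k)$, which is $o(d)$ by Step 1.

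Talagrand's (1996) inequality states that $W_2^2(\cdot,\mathcal N(0,B))\le2\|B\|\,\mathrm{KL}(\cdot\,\|\,\mathcal N(0,B))$. Apply it with $B=\Xi+tI$. Removing the smoothing from both laws costs at most $2\sqrt{t(n+1)}$ in $W_2$. Since $t$ is arbitrary,
$$\mathbb E\,W_2^2\big(\mathrm{Law}(u\mid\mathcal F),\mathcal N(0,\Xi)\big)=o(d).$$

*Step 3: the Fisher information of the labels.* The $j$th entry of $u$ is $\langle x_j,\beta\rangle\|\tilde x_j\|\|\tilde\theta_{k+1}\|/d$, so $\mathbb E\|u-X\beta\|^2=O(1)$. By (7), the noiseless labels $y^0=X\beta+C^{1/2}g'$ satisfy $\mathbb E\|y^0-u-F_\star g'\|^2=O(1)$. Hence
$$\mathbb E\,W_2^2\big(\mathrm{Law}(y^0\mid\mathcal F),\mathcal N(0,\Xi+F_\star^2I)\big)=o(d).$$

Put $\varsigma=\mathbb E[\epsilon\mid\mathcal F,y]/\tau^2$. Lemma 9(b) with $t=\tau^2$ gives $\mathbb E\|\varsigma-(\Xi+\kappa I)^{-1}y\|^2=o(d)$. The Wasserstein bound also gives
$$\mathbb E\|(\Xi+\kappa I)^{-1}y\|^2=\mathbb E\operatorname{tr}(\Xi+\kappa I)^{-1}+o(d).$$
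The samples are exchangeable, so Lemma 7(a,b) yields $\mathbb E\varsigma_{n+1}^2\to1/T^\star$.

*Step 4: Cramér–Rao.* We may assume $\hat y$ is square integrable. The residual $y_{n+1}-\hat y$ is measurable with respect to $(\mathcal F,y)$, and $y_{n+1}^0-\hat y$ is independent of $\epsilon_{n+1}$. Therefore
$$\mathbb E[(y_{n+1}-\hat y)\varsigma_{n+1}]=\mathbb E[(y_{n+1}-\hat y)\epsilon_{n+1}]/\tau^2=1 .$$
By Cauchy–Schwarz, $\mathbb E(y_{n+1}-\hat y)^2\ge1/\mathbb E\varsigma_{n+1}^2\to T^\star$. ∎

**Proof of (ii).** *Step 1: the error of a mixture.* Now let $G=XX^\top/d$ and $S=PP^\top/d$ be the spherical matrices. They differ from their Gaussian versions by $o(1)$ in operator norm, in probability, and their norms have bounded moments. So Lemma 7(b) applies to them for sums of products of resolvents.

Put $R=(S+\lambda I)^{-1}$ and $M(\lambda)=\int(s+\lambda)^{-1}d\nu$. Block inversion gives the leave-one-out identity
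$$y_{n+1}-f_\lambda(x_{n+1})=(Ry)_{n+1}/R_{n+1,n+1}.$$
The Gaussian version of $R$ is orthogonally invariant in law, so $R_{n+1,n+1}\to M(\lambda)$ in probability. Since $1/R_{n+1,n+1}\le\lambda+\|S\|$, the reciprocals converge in $L^4$.

Given $(X,\Theta)$, the fourth moment of $(Ry)_{n+1}$ is $O((\|G\|+\|C\|+1)^2)$, which has bounded expectation by (7). So for $f=\sum_lc_lf_{\lambda_l}$ with $\sum_lc_l=1$, the residual equals $(h(S)y)_{n+1}+o(1)$ in $L^2$, where
$$h(s)=\sum_l\frac{c_l}{M(\lambda_l)(s+\lambda_l)},\qquad\int h\,d\nu=1 .$$
By exchangeability, (7) and Lemma 7(b),
$$\mathbb E\,\mathcal E+\tau^2=\frac{\mathbb E\operatorname{tr}\,h(S)^2(G+C+\tau^2I)}{n+1}+o(1)\ \longrightarrow\ \int h^2(\xi+\kappa)\,d\nu .$$
With $h^\star=T^\star/(\xi+\kappa)$, the limit equals
$$T^\star+\int(h-h^\star)^2(\xi+\kappa)\,d\nu.\tag{8}$$

*Step 2: $h^\star$ is a positive mixture.* The cubic $t^2q'(t)$ has two real zeros by Rolle's theorem, so all its zeros are real. Hence $q(t)=z$ has three distinct non-real roots whenever $\operatorname{Im}z>0$. It follows that $q^{-1}$ continues analytically to the upper half-plane. It maps that half-plane into itself, because it is increasing on $(0,\infty)$.

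Thus $\xi+\kappa$ is a complete Bernstein function on $(0,\infty)$. The reciprocal of such a function is a Stieltjes function (Schilling et al., 2012, Theorems 6.2 and 7.3). This reciprocal is bounded and vanishes at infinity, so
$$\frac1{\xi(s)+\kappa}=\int_{(0,\infty)}\frac{\Lambda(d\lambda)}{s+\lambda}\qquad(s>0)$$
for a positive measure $\Lambda$ with $\int\Lambda(d\lambda)/\lambda<\infty$.

If $\nu\{0\}>0$, then $\xi(0)=(1-\psi_1)_+\le m_3-\psi_1=\xi(0^+)$. The correction needed at $s=0$ is therefore a nonnegative multiple of $\mathbf 1_{\{0\}}=\lim_{\lambda\downarrow0}\lambda/(s+\lambda)$.

So $h^\star$ is an $L^2(\nu)$ limit of finite positive combinations of the functions $1/(s+\lambda)$. Normalizing these to have integral $1$ gives convex weights $c_l$, and (8) finishes the proof. ∎

### C.3 Proof of Theorem 4

Work in $L^2$ of all the randomness, including $x$. Let $f^B$ be the projection of $f_d$ onto the closed subspace of admissible predictors. Let $\Pi$ be the projection onto functions linear in $x$, so that $\mathbb E\mathcal S=\|\Pi f\|^2$.

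Theorem 3(ii) and a diagonal argument give admissible predictors $f^\star$, linear in $x$, with $\|f_d-f^\star\|^2\to\mathcal E^\star$. By Theorem 3(i) and Pythagoras, $\|f_d-f^B\|^2\to\mathcal E^\star$ and $\|f^\star-f^B\|\to0$. Hence $(I-\Pi)f^B\to0$ and $\|\Pi f^B\|^2\to1+F_\star^2-\mathcal E^\star$.

For admissible $f$, completing the square gives
$$\mathbb EL=(1-\alpha)\|f_d-f^B\|^2+\alpha(1-\alpha)\|\Pi f^B\|^2+\|\Pi f-(1-\alpha)\Pi f^B\|^2+(1-\alpha)\|(I-\Pi)(f-f^B)\|^2 .$$
The sum of the first two terms tends to $L^\star$. The last two are nonnegative, and they tend to zero for $f=(1-\alpha)f^\star$. If $\mathbb EL\to L^\star$, the last term forces $(I-\Pi)f\to0$. ∎

### C.4 Proof of Lemma 5

On the region of Theorem 1 we have $\psi_i-\gamma^2>\gamma(1-\gamma)+v$. So the denominator of (2) is positive, and $T(\gamma,v)$ increases with $v$. Every point of the region arises from some $(\sigma,\lambda)$. This proves the first claim.

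Next take $\gamma=\gamma(-\lambda)$, which ranges over $(0,m_1)$. By Theorem 2 and the proof of Lemma 7(b),
$$\psi_2M(\lambda)=\frac{\gamma}{(1-\gamma)(\psi_1-\gamma)},\qquad\psi_2\int\frac{\xi\,d\nu}{s+\lambda}=\frac\gamma{\psi_1-\gamma}.$$
Differentiate both identities in $\lambda$. Here $d\gamma/d\lambda=-1/q'(\gamma)$, and $\gamma^2q'(\gamma)$ is the denominator of (2) at $v=0$. The result is
$$T(\gamma)=\int h_\lambda^2(\xi+\kappa)\,d\nu,\qquad h_\lambda(s)=\frac1{M(\lambda)(s+\lambda)}.$$

By (8), $T_{\rm AF}\ge T^\star$. If equality held, a sequence of the affine functions $1/h_\lambda$ would converge $\nu$-almost everywhere to $(\xi+\kappa)/T^\star$. Then $q^{-1}$ would be affine on an interval, which is false. ∎

### C.5 Proof of Theorem 6

Let $c_0=3\sqrt3/(2\pi)$ and assume $\kappa\le1$.

**The point $\psi_1=\psi_2=1$.** Here
$$T(\gamma)=\frac{1+\kappa(1+\gamma)/(1-\gamma)}{1+2\gamma},\qquad w(1+t)=\frac{(3+2t)\sqrt{(3-t)_+}}{2\pi(1+t)^{3/2}} .$$
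So $T_{\rm AF}\to1/3$ and $1/T^\star=c_0\log\rho+O(1)$. This proves the stated asymptotics and the lower bound on the supremum.

**General estimates.** Let $\gamma_B\in(0,\min\{1,\psi_2\})$ solve $\kappa\gamma=(1-\gamma)(\psi_2-\gamma)$. Put $\varepsilon_B=1-\gamma_B$ and $T_B=\kappa+\varepsilon_B$. The defining equation gives
$$T_B=\frac{\psi_2\varepsilon_B}{\gamma_B}=\frac{\psi_2(\kappa+\varepsilon_B^2)}{\psi_2-\gamma_B^2},\qquad\varepsilon_B\ge\frac\kappa{\psi_2+\kappa}.\tag{9}$$

By the Marchenko–Pastur law, $\frac1n\operatorname{tr}(G+\kappa I)^{-1}\to1/T_B$. Apply the inequality $2A-A(G+\kappa I)A\preceq(G+\kappa I)^{-1}$ to $A=(\Xi+\kappa I)^{-1}$. Taking traces and using Lemma 7 gives $T^\star\ge T_B$. We also have $\xi\ge(1-\psi_1)_+$ and $\varepsilon_B\ge1-\psi_2$. Therefore
$$\varepsilon^\star\ge\max\{\varepsilon_B,\,1-m_1\}.\tag{10}$$

Letting $\gamma\to0$ and $\gamma\to m_1$ in $T(\gamma)$ gives, respectively,
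$$\varepsilon_{\rm AF}\le1,\qquad T_{\rm AF}\le\frac{\psi_2(1-m_1+\kappa)}{\psi_2-m_1}\quad\text{if }m_1<\psi_2.\tag{11}$$

If $\psi_1>1$ and $0<\gamma<m_1$, then $\gamma(1-\gamma)$ is at most both $\frac12(\psi_1-\gamma^2)$ and $\psi_2-\gamma^2$. In that case
$$T(\gamma)\le\frac{2\psi_2}{\psi_2-\gamma^2}\Big(\kappa+\frac{\psi_1(1-\gamma)^2}{\psi_1-1}\Big).\tag{12}$$

**Away from $(1,1)$.** Fix $\delta\in(0,1/10)$.

*Case 1: $m_1\le1-\delta$.* By (10) and (11), $\varepsilon_{\rm AF}/\varepsilon^\star\le1/\delta$.

*Case 2: $\psi_2\ge1+\delta$.* By (9)–(11),
$$\varepsilon_{\rm AF}\le\frac{\psi_2}{\psi_2-1}\Big(1-m_1+\frac\kappa{\psi_2}\Big)\le\frac{3(1+\delta)}\delta\,\varepsilon^\star .$$

*Case 3: $\psi_1\ge1+\delta$ and $\psi_2\le2$.* Using (12) at $\gamma_B$, and then (9) and (10),
$$\varepsilon_{\rm AF}\le\frac{2\psi_1}{\psi_1-1}\,T_B\le\frac{8(1+\delta)}\delta\,\varepsilon^\star .$$

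**Near $(1,1)$.** It remains to treat $|\psi_1-1|<\delta$ and $|\psi_2-1|<\delta$. Below, $O(\cdot)$ hides absolute constants. Put $\ell=m_3-m_1$, $\omega=m_3-\psi_1$ and $t=r-m_3$. The integrand of (3) is $w/(t+\omega+\kappa)$, and $w\le3b/(\pi\psi_2t)$. We bound three contributions to (3).

*The atom.* By (11), it contributes at most $1/T_{\rm AF}$.

*The range $t\ge\ell$.* By the AM–GM inequality, $\psi_1\psi_2\le\bar m^3$. So wherever $b>0$,
$$b^2\le\frac{(r-\bar m)^2(4\bar m-r)}{4r}\le\frac34(t+\ell)^2 .$$
Thus $w$ vanishes for $t>5$, and $w\le(c_0/\psi_2)(1+\ell/t)$. This range contributes at most $(c_0/\psi_2)\log\rho+O(1)$.

*The range $t<\ell$.* Wherever $b>0$, (4) gives $|m_i-\gamma(s)|^2\le t(t+\ell)\le2t\ell$ for $i=1,2$. Hence $b\le\sqrt{2t\ell}$, and the triangle inequality gives $t\ge t_0:=(m_2-m_1)^2/(8\ell)$. This range therefore contributes
$$O\Big(\int_0^\infty\frac{\sqrt{\ell/t}\;dt}{t+t_0+\omega+\kappa}\Big)=O(\ell/\eta),\qquad\text{where }\eta=m_2-m_1+\sqrt{\ell(\omega+\kappa)} .$$

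We claim that $\ell/\eta=O(1/T_{\rm AF})$. If $\eta\ge\ell/2$, this follows from $T_{\rm AF}\le2$. Otherwise $m_3-m_2>\ell/2>\omega$, which forces $\psi_1=m_3$. Then
$$\psi_1-1\ge\ell/2,\qquad|\psi_2-1|\le\eta,\qquad\kappa\le\eta^2/\ell .$$
Take $\gamma=1-2\eta\in(0,m_1)$, for which $\psi_2-\gamma^2\ge\eta$. Now (12) gives $T_{\rm AF}=O(\eta/\ell)$, as claimed.

Adding the three contributions gives
$$\frac{T_{\rm AF}}{T^\star}\le\frac{c_0}{\psi_2}\,T_{\rm AF}\log\rho+O(1).$$
By (9) and (10), $T^\star/\varepsilon^\star\le T_B/\varepsilon_B=\psi_2/\gamma_B=O(1)$. Therefore
$$\frac{\varepsilon_{\rm AF}}{\varepsilon^\star}\le\frac{c_0\,T_{\rm AF}}{\gamma_B}\log\rho+O(1).$$

As $(\psi_1,\psi_2,\kappa)\to(1,1,0)$ we have $\gamma_B\to1$. We also have $\limsup T_{\rm AF}\le1/3$, because $T(\gamma)\to1/(1+2\gamma)$ for each fixed $\gamma<1$. Letting $\rho\to\infty$ and then $\delta\downarrow0$ gives
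$$\limsup_{\rho\to\infty}\ \frac1{\log\rho}\,\sup_{\psi_1,\psi_2}\frac{\varepsilon_{\rm AF}}{\varepsilon^\star}\le\frac{c_0}3=\frac{\sqrt3}{2\pi}.\qquad∎$$
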